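# Sharp Rates for Stochastic Gradient Descent with Adaptive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent (SGD) when the iterate controls the Markov chain that generates the data and is updated after every observation. For $T$ observations and mixing time $\tau$, Che, Dong and Tong state bounds of order $\tau\log^2T/\sqrt T$, $\tau^2\log^4T/\sqrt T$ and $\tau\log^2T/T$ for nonconvex, convex and strongly convex losses, and ask for tight ones. For $T$ beyond a polynomial in $\tau$, we obtain $\sqrt{\tau/T}$, $\sqrt{\tau/T}$ and $\tau/T$, with matching lower bounds. The transition kernel need only be Hölder continuous in the policy, with any exponent above $1/2$. The convex rate is attained by deploying the running average of the iterates. Ordinary SGD cannot attain it: its exact worst-case rate over the usual step-size schedules is $\tau(\log T)^{1/4}/\sqrt T$. We also show that the earlier theorems need an additional continuity hypothesis, and that a lagged gradient estimator removes this need.

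## 1. Introduction

Steady-state policy optimization asks for a solution of

$$\min_{\theta\in\Theta}\ \ell(\theta)=\mathbb E_{\mu_\theta}[\mathcal L(\theta,z)],$$

where $\Theta\subseteq\mathbb R^m$ is closed and convex, and $\mu_\theta$ is the invariant law of a Markov kernel $P_\theta$. The learner has an estimator $g$ with $\mathbb E_{\mu_\theta}g(\theta,z)=\nabla\ell(\theta)$, but cannot sample from $\mu_\theta$. It deploys a policy $\theta_t$ and observes one transition $z_t\sim P_{\theta_t}(\cdot\mid z_{t-1})$. In a queue, for instance, $\theta_t$ is a price and $z_t$ records congestion, which still reflects earlier prices.

Che, Dong and Tong (2024), henceforth CDT, analyze SGD in this model under Lyapunov and Wasserstein contraction conditions. They leave open the sharp rates, and in particular the role of the logarithms. Our answer, for large $T$, is as follows.

| Loss and criterion | Stated by CDT | This paper | Matching lower bound for |
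|---|---|---|---|
| Nonconvex, squared gradient | $\tau\log^2T/\sqrt T$ | $\sqrt{\tau/T}$ | SGD, regular step sizes |
| Convex, gap of ordinary SGD | $\tau^2\log^4T/\sqrt T$ | $\tau(\log T)^{1/4}/\sqrt T$ | SGD, regular step sizes |
| Convex, gap with averaged policy | not considered | $\sqrt{\tau/T}$ | all algorithms |
| Strongly convex, squared distance | $\tau\log^2T/T$ | $\tau/T$ | all algorithms |

The proofs split the gradient error into two parts. The first decorrelates within about $\tau$ steps and reduces the effective sample size to $T/\tau$. The second is a bias caused by the motion of the policy. This bias enters the nonconvex and strongly convex bounds through its square, and is negligible there. It enters the convex bound linearly, and it dominates unless the deployed policy is slowed down.

CDT impose no continuity on $g$ as a function of $\theta$. Proposition 1 shows that ordinary SGD can then fail to converge, so their Theorems 1 and 2 do not hold as stated. (All our comments refer to their arXiv version.) We give two remedies. One keeps their algorithm and adds an averaged continuity condition, which their three applications satisfy. The other adds no condition and evaluates $g$ at a lagged parameter.

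Section 2 states the convergence theorems, Section 3 addresses their sharpness, and Section 4 returns to the applications. Section 5 concludes, and the appendices contain the proofs.

### Literature Review

Three lines of work are closest to ours.

First, adaptive data is usually handled through the Poisson equation. Benveniste et al. (1990) already allow Hölder-regular solutions, and Fort et al. (2016) prove asymptotic convergence for discontinuous updates under averaged continuity. The finite-time results of Karimi et al. (2019), Li and Wai (2022) and Paul and Bhatnagar (2026) recover the iid dependence on $T$ by assuming a Lipschitz Poisson solution. Li et al. (2025) derive that property from contraction in both a Euclidean and a total-variation-type distance. They prove an $O(1/T)$ rate for strongly convex losses with an interior minimizer.

Thus rates without logarithms were known under stronger regularity. These bounds involve constants of the Poisson solution and do not identify the optimal dependence on $\tau$. We obtain that dependence under contraction in a single metric. We also show that, in this generality, ordinary SGD has no logarithm-free convex rate.

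Second, when the kernel does not depend on $\theta$, the dependence on $\tau$ has been studied up to logarithms by Duchi et al. (2012), Dorfman and Levy (2022), Even (2023), Beznosikov et al. (2023) and Sarkar et al. (2026). In that setting, under total variation mixing, ordinary SGD has the convex rate $\sqrt{\tau/T}$ up to logarithms. Theorem 3 shows that it loses a factor $\sqrt\tau$ with adaptive data.

Third, for constrained nonconvex problems with dependent data, Roy et al. (2022) obtain $\tilde O(T^{-2/5})$ and Alacaoglu and Lyu (2023) obtain $\tilde O(T^{-1/2})$ for squared stationarity measures. Theorem 1 covers constraints with leading term $\sqrt{\tau/T}$.

Several of our tools are borrowed:

- The comparison with a frozen chain follows CDT and Rudolf and Schweizer (2018).
- The decorrelation property in Lemma 2 is the mixingale condition of McLeish (1975).
- The Moreau envelope argument is due to Davis and Drusvyatskiy (2019).
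- Deploying the average is the anytime online-to-batch conversion of Cutkosky (2019).
- An earlier iterate is used as a comparator, as in Shamir and Zhang (2013).

### Notations

The initial values $\theta_1\in\Theta$ and $z_0$ are deterministic. Let $\mathcal F_t$ be the history just before $z_t$ is drawn, which determines $\theta_t$ and $z_{t-1}$, and let $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and $g_\theta=g(\theta,\cdot)$. The state space has a metric $d$ with Wasserstein distance $W$. Projection onto $\Theta$ is denoted by $\Pi$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve constants that depend only on $K,L,M$ below and, where relevant, on $\ell(\theta_1)-\inf\ell$, $\|\theta_1-\theta^*\|$, $c$ and $\eta_0$. They never depend on $\tau$, $T$ or the dimension.

## 2. Main Results

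By SGD we mean the recursion

$$\theta_{t+1}=\Pi(\theta_t-\eta_t\hat g_t),\qquad t=1,\dots,T,\tag{1}$$

with deterministic positive step sizes. Fix $2\le\tau\le T$ and put $\rho=1-1/\tau$. The following conditions are required for all $\theta,\theta'\in\Theta$ and all states $z,z'$.

**Assumption 1.** There are a function $V\ge1$ and a constant $K\ge V(z_0)$ such that $P_\theta V^4\le\rho V^4+(1-\rho)K^4$. Moreover, for $k\ge1$,

$$W(\delta_zP_\theta^k,\delta_{z'}P_\theta^k)\le K\rho^kd(z,z'),\qquad \|P_\theta^kg_\theta(z)-\nabla\ell(\theta)\|\le K\rho^kV(z).$$

**Assumption 2.** The gradient $\nabla\ell$ is $L$-Lipschitz, each $g_\theta$ is $L$-Lipschitz with respect to $d$, and for some $\alpha\in(0,1]$,

$$W(\delta_zP_\theta,\delta_zP_{\theta'})\le L\|\theta-\theta'\|^\alpha V(z).$$

**Assumption 3.** We have $\|g(\theta,z)\|\le MV(z)$, $\|\hat g_t\|\le MV(z_t)$ and $\|\nabla\ell(\theta)\|\le M$.

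For $\alpha=1$, these conditions follow from those of CDT, with their moment assumption in the form they check in applications, namely that $V^4$ is a Lyapunov function. Take $\tau$ at least as large as their mixing time and their $(1-\rho)^{-1}$, and enlarge $K$. The last inequality of Assumption 1 then follows from contraction when $k$ exceeds their mixing time. For smaller $k$ it follows from the drift condition, Assumption 3 and $\rho^\tau\ge1/4$.

Set

$$n=\lceil8\tau\log T\rceil,\qquad t^-=\max\{t-n,1\}.$$

**Assumption 4.** We have $\hat g_t=G_t+e_t$, where $e_t$ is an approximation error and one of the following holds.

- **(a) Ordinary estimator.** $G_t=g(\theta_t,z_t)$, and $\|P_\theta g_\theta(z)-P_\theta g_{\theta'}(z)\|\le L\|\theta-\theta'\|^\alpha V(z)$.
- **(b) Lagged estimator.** $G_t=g(\theta_{t^-},z_t)$.

Option (a) permits indicators in $g$, since it asks for continuity only after one transition. Option (b) places no further restriction on the model. It still changes the policy at every step, but it needs an upper bound on $\tau$ and the ability to evaluate $g$ at an earlier parameter.

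**Nonconvex case:** For $x\in\Theta$, define

$$p(x)=\arg\min_{y\in\Theta}\{\ell(y)+L\|y-x\|^2\},\qquad \mathcal G(x)=2L(x-p(x)).$$

This is the standard measure of constrained stationarity. When $\Theta=\mathbb R^m$, we have $\mathcal G(x)=\nabla\ell(p(x))$, and hence $\|\nabla\ell(x)\|\le\frac32\|\mathcal G(x)\|$. Let $A=\sum_{t=1}^T\eta_t$.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\ell$ be bounded below, and let $\eta_t$ be nonincreasing. Then (1) satisfies*

$$\sum_{t=1}^T\eta_t\mathbb E\|\mathcal G(\theta_t)\|^2\lesssim1+\tau\eta_1+\sum_{t=1}^T\eta_t\Big(\tau\eta_t+\min\{1,\tau^2(n\eta_{t^-})^{2\alpha}\}+\mathbb E\|e_t\|\Big).$$

*In particular, if $\eta_t=(\tau T)^{-1/2}$ and $\mathbb E\|e_t\|\le L/\sqrt t$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G(\theta_t)\|^2\lesssim\sqrt{\frac\tau T}+\tau^2\Big(\frac{\tau\log^2T}{T}\Big)^{\alpha}.$$

The second term is of lower order for every $\alpha>1/2$. For $\alpha=1$, it is dominated by the first once $T\ge\tau^5\log^4T$.

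**Convex case:** Besides (1), we consider SGD with an averaged policy. Starting from $w_1=\theta_1$, set

$$w_{t+1}=\Pi(w_t-\eta_t\hat g_t),\qquad \theta_{t+1}=\frac1{t+1}\sum_{i=1}^{t+1}w_i.\tag{2}$$

The system runs under $\theta_t$, and $\hat g_t$ is as in Assumption 4.

**Theorem 2.** *Let Assumptions 1–4 hold with $\|e_t\|_2\le L/\sqrt t$, and let $\theta^*$ minimize $\ell$ on $\Theta$.*

1. *Suppose $\ell$ is convex and $\alpha>1/2$. There is a constant $C$ such that, whenever $T^{\alpha-1/2}\ge C\sqrt\tau\,n^\alpha\log T$, the recursion (2) with $\eta_t=(\tau T)^{-1/2}$ satisfies*
$$\mathbb E\ell(\theta_T)-\ell(\theta^*)\lesssim\sqrt{\tau/T}.$$

2. *Suppose $\ell$ is $c$-strongly convex. The recursion (1) with $\eta_t=\eta_0/(ct)$ and $\eta_0\ge3$ satisfies*
$$\mathbb E\|\theta_{T+1}-\theta^*\|^2\lesssim\frac\tau T+\tau^2\Big(\frac{\tau\log T}{T}\Big)^{2\alpha}.$$

For $\alpha=1$, both parts give the rates in the table once $T\ge C\tau^3\log^4T$. Part 1 allows an unbounded $\Theta$. Under Assumption 4(a), the algorithm in part 2 does not use $\tau$.

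It remains to settle the convex rate of (1) itself. Its output, as in CDT, is $\bar\theta_T=A^{-1}\sum_{t\le T}\eta_t\theta_t$. Call a schedule *regular* if $\eta_t$ is nonincreasing and $\sqrt t\,\eta_t$ is nondecreasing. This includes every schedule proportional to $t^{-p}$ with $0\le p\le1/2$, however the prefactor depends on $\tau$ and $T$.

Fix $K,L,M\ge45$. Let $\mathcal C_\tau$ be the class of convex problems that satisfy Assumptions 1–3 and 4(a) with $\alpha=1$, $e_t=0$ and $\|\theta_1-\theta^*\|\le1$.

**Theorem 3.** *There is $T_0=T_0(K,L,M)$ such that, for $T\ge\max\{T_0,\tau^{10}\}$, the recursion (1) satisfies*

$$\inf_{\text{regular }(\eta_t)}\ \sup_{\mathcal C_\tau}\ \big(\mathbb E\ell(\bar\theta_T)-\ell(\theta^*)\big)\asymp\frac{\tau(\log T)^{1/4}}{\sqrt T}.$$

*This order is attained by the constant step $\eta_*=\big(\tau\sqrt T(\log T)^{1/4}\big)^{-1}$.*

On the same class, (2) therefore improves on (1) by a factor of order $\sqrt\tau(\log T)^{1/4}$.

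Informally, the exponent $1/4$ arises as follows. A Wasserstein-contractive chain can keep a faint record of its last $\tau\log T$ steps. During that time SGD diffuses a distance of order $\eta\tau\sqrt{\log T}$. The chain can correlate its record with this displacement and amplify the result by $\tau$. Balancing the resulting bias $\eta\tau^2\sqrt{\log T}$ against $1/(\eta T)$ gives the rate.

## 3. Sharpness of the Assumptions and Rates

We begin with the need for Assumption 4.

**Proposition 1.** *For every sequence of positive step sizes, there is a one-dimensional problem with the following properties.*

1. *The loss is smooth and convex, has bounded derivative, and equals $\theta^2/4$ on $[-2,2]$.*
2. *The chain has four states, does not depend on $\theta$, and is exactly stationary after two steps.*
3. *The estimator satisfies $|g|\le3$ and $\mathbb E_\mu g(\theta,z)=\ell'(\theta)$ for every $\theta$.*
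4. *With $\hat g_t=g(\theta_t,z_t)$, and with $\Theta=\mathbb R$ or $[-2,2]$, every iterate of (1) lies in $[1/2,3/2]$.*

Such a problem satisfies all the hypotheses of CDT, with $V=1$ and the discrete metric, and violates their three convergence statements. The gap is in their bound on $\mathbb E_t[\nabla\ell(\theta_{t+k})-g(\theta_{t+k},z_{t+k})]$. That bound treats $\theta_{t+k}$ as fixed, although it is correlated with $z_{t+k}$.

The next result shows that the rates in Theorems 1 and 2 cannot be improved.

**Proposition 2.** *Let $T\ge16\tau$. Each lower bound below holds on a problem that satisfies Assumptions 1–3 and 4(a) with absolute constants and $e_t=0$.*

1. *Every algorithm using $T$ observations has expected optimality gap $\gtrsim\sqrt{\tau/T}$ on some convex problem on $[-1,1]$. It also has mean squared error $\gtrsim\tau/T$ on some $1$-strongly convex problem on $[-1,1]$.*
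2. *For every regular schedule, (1) has $A^{-1}\sum_t\eta_t\mathbb E|\ell'(\theta_t)|^2\gtrsim\sqrt{\tau/T}$ on some problem on $\mathbb R$ with $\ell(\theta_1)-\inf\ell\le1$.*
3. *For each $\alpha\in(0,1]$, there is a $1$-strongly convex problem with $\tau=2$ on which (1), with $\eta_t=\eta_0/t$ and $\eta_0\ge3$, has mean squared error $\gtrsim T^{-2\alpha}$ for large $T$.*

Part 1 is known in closely related forms (Duchi et al. 2012, Beznosikov et al. 2023), and we prove it for completeness. Part 3 shows that the threshold $1/2$ for the Hölder exponent cannot be lowered in the strongly convex case.

## 4. Applications

CDT discuss ergodicity, smoothness and boundedness for three models. The only new hypothesis needed for their algorithms is Assumption 4(a), which we now check with $\alpha=1$.

**Inventory control.** With ties resolved by the right derivative, the estimator is $(h1\{D\le\theta\}-b1\{D>\theta\})(1-\dot D)$. Here $\theta\ge0$, $D$ is demand, and $\dot D\in[0,1]$ is its pathwise derivative. Given the current state, the next demand has density at most $(2\pi\sigma^2)^{-1/2}$ on $(0,\infty)$, where $\sigma^2$ is the variance of the Gaussian innovation. Therefore
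$$|P_\theta g_\theta-P_\theta g_{\theta'}|\le(h+b)(2\pi\sigma^2)^{-1/2}|\theta-\theta'|.$$

**Pricing and capacity sizing.** The estimator is affine in the waiting and busy times, with coefficients that are $C^1$ on a compact parameter set. Their exponential Lyapunov function dominates both state variables. Hence $\|g(\theta,z)-g(\theta',z)\|$ is at most a constant times $\|\theta-\theta'\|V(z)$, and applying $P_\theta$ gives the condition.

**Actor-critic policy gradient.** The estimator is $Q(s,a)\nabla\log\pi^\theta(a\mid s)$, where $Q$ is bounded and the score is assumed Lipschitz. The condition follows directly.

Whenever Assumptions 1–3 hold in these models, Theorems 1 and 2 therefore apply without a lag.

## 5. Conclusion

With one observation per policy update, it is possible to match the rates associated with $T/\tau$ independent samples. Under averaged continuity, ordinary SGD does so for nonconvex and strongly convex losses. For general convex losses it does not, and averaging the deployed policy closes the gap.

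Some questions remain. The lower bounds in Theorem 3 and Proposition 2(2) concern SGD with regular schedules. We have not optimized how large $T$ must be relative to $\tau$. Finally, the step sizes that give $\sqrt{\tau/T}$ use $\tau$, and it would be useful to adapt to it without a logarithmic loss.

## References

Alacaoglu A, Lyu H (2023). Convergence of first-order methods for constrained nonconvex optimization with dependent data. *ICML*.

Benveniste A, Métivier M, Priouret P (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Beznosikov A, Samsonov S, Sheshukova M, Gasnikov A, Naumov A, Moulines E (2023). First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938.

Che E, Dong J, Tong XT (2024). Stochastic gradient descent with adaptive data. arXiv:2410.01195. Journal version in *Operations Research* (2026).

Cutkosky A (2019). Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974.

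Davis D, Drusvyatskiy D (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29(1).

Dorfman R, Levy KY (2022). Adapting to mixing time in stochastic optimization with Markovian data. *ICML*.

Duchi JC, Agarwal A, Johansson M, Jordan MI (2012). Ergodic mirror descent. *SIAM J. Optim.* 22(4).

Even M (2023). Stochastic gradient descent under Markovian sampling schemes. *ICML*.

Fort G, Moulines E, Schreck A, Vihola M (2016). Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM J. Control Optim.* 54(2).

Karimi B, Miasojedow B, Moulines E, Wai HT (2019). Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*.

Li Q, Wai HT (2022). State dependent performative prediction with stochastic approximation. *AISTATS*.

Li X, Liang J, Chen X, Zhang Z (2025). Convergence and inference of stream SGD, with applications to queueing systems and inventory control. arXiv:2309.09545.

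McLeish DL (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* 3(5).

Paul AK, Bhatnagar S (2026). Stochastic mirror descent under iterate-dependent Markov noise: analysis in the asymptotic and finite time regimes. arXiv:2605.15538.

Roy A, Balasubramanian K, Ghadimi S (2022). Constrained stochastic nonconvex optimization with state-dependent Markov data. *NeurIPS*.

Rudolf D, Schweizer N (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24(4A).

Sarkar D, Chakrabartty A, Aggarwal V (2026). High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316.

Shamir O, Zhang T (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*.

## Appendix A. Proofs of Theorems 1 and 2

We start with three lemmas that hold for any policy sequence with $\theta_t$ measurable with respect to $\mathcal F_t$. Iterating the drift inequality gives, for $j\ge s$,

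$$\mathbb E_sV(z_{j-1})^4\le\rho^{j-s}V(z_{s-1})^4+(1-\rho^{j-s})K^4.\tag{3}$$

In particular, $\|V(z_t)\|_4\le K$ and $\|\hat g_t\|_4\le KM$. Put $\xi_t=G_t-\nabla\ell(\theta_t)$, so that $\|\xi_t\|_2\lesssim1$. We measure the recent motion of the policy by

$$h_t=\max_{t^-\le j\le t}\|\theta_j-\theta_{t^-}\|_4,\qquad b_t=\min\{1,\tau h_t^\alpha\},\qquad b_t'=\sum_{j=t^-}^t\rho^{t-j}\|\theta_j-\theta_{t^-}\|_2^\alpha.$$

**Lemma 1.** *Under Assumptions 1–4, for $t^-\le s\le t\le T$,*

$$\|\mathbb E_s\xi_t\|_2\lesssim e^{-(t-s)/(4\tau)}+b_t.$$

*If $\tau h_t^\alpha\le1$, the same bound holds with $b_t'$ in place of $b_t$.*

*Proof.* Let $\vartheta=\theta_{t^-}$, which is $\mathcal F_s$-measurable. Put $D_j=\|\theta_j-\vartheta\|$ and $f_k=P_\vartheta^kg_\vartheta$. The function $f_k$ is $KL\rho^k$-Lipschitz, and

$$g_\vartheta(z_t)-f_{t-s+1}(z_{s-1})=\sum_{j=s}^t\big[f_{t-j}(z_j)-f_{t-j+1}(z_{j-1})\big].$$

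Given $\mathcal F_j$, the $j$th summand has mean $(P_{\theta_j}-P_\vartheta)f_{t-j}(z_{j-1})$. Its norm is at most $KL^2\rho^{t-j}D_j^\alpha V(z_{j-1})$. We also have

$$\|f_{t-s+1}(z_{s-1})-\nabla\ell(\vartheta)\|\le K\rho^{t-s}V(z_{s-1}),$$

$$\|\nabla\ell(\vartheta)-\nabla\ell(\theta_t)\|\le\min\{LD_t,2M\}\lesssim D_t^\alpha.$$

Finally, $\|\mathbb E_t[G_t-g_\vartheta(z_t)]\|$ is at most $LD_t^\alpha V(z_{t-1})$ under Assumption 4(a), and is zero under 4(b). Together these give

$$\|\mathbb E_s\xi_t\|\lesssim\rho^{t-s}V(z_{s-1})+\sum_{j=s}^t\rho^{t-j}\,\mathbb E_s[D_j^\alpha V(z_{j-1})].\tag{4}$$

Since $\|D_j^\alpha V(z_{j-1})\|_2\le Kh_t^\alpha$ and $\|\xi_t\|_2\lesssim1$, the first claim follows.

For the second claim, conditional Cauchy–Schwarz and (3) give

$$\mathbb E_s[D_j^\alpha V(z_{j-1})]\le(\mathbb E_sD_j^{2\alpha})^{1/2}\big(K+\rho^{(j-s)/4}V(z_{s-1})\big).$$

The right side has $L^2$ norm at most $K\|D_j\|_2^\alpha+K\rho^{(j-s)/4}h_t^\alpha$. Substitute this into (4) and use $\sum_{j=s}^t\rho^{t-j}\rho^{(j-s)/4}\lesssim\tau\rho^{(t-s)/4}$. ∎

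**Lemma 2.** *For each $t\le T$ there is a decomposition $\xi_t=\beta_t+\zeta_t$ such that*

$$\|\beta_t\|_2\lesssim b_t+T^{-2},\qquad\|\mathbb E_s\zeta_t\|_2\lesssim e^{-(t-s)/(4\tau)}\quad(1\le s\le t).$$

*If $\tau h_t^\alpha\le1$, there is also such a decomposition with $b_t'$ in place of $b_t$.*

*Proof.* Let $b=b_t+T^{-2}$, or $b=b_t'+T^{-2}$ in the second case. Let $k$ be the least nonnegative integer with $e^{-k/(4\tau)}\le b$. The choice of $n$ gives $k\le n$. Set $\beta_t=\mathbb E_{t-k}\xi_t$ if $k<t$, and $\beta_t=0$ otherwise. By Lemma 1, $\|\beta_t\|_2\lesssim b$.

If $s\le t-k$, then $\mathbb E_s\zeta_t=0$. If $s>t-k$, then $s\ge t^-$, and $b<e^{-(t-s)/(4\tau)}$ by the minimality of $k$. Hence
$$\|\mathbb E_s\zeta_t\|_2\le\|\mathbb E_s\xi_t\|_2+\|\beta_t\|_2\lesssim e^{-(t-s)/(4\tau)}.\qquad∎$$

**Lemma 3.** *Let $X_t$ be $\mathcal F_t$-measurable and square integrable for $s\le t\le j\le T$. For either decomposition in Lemma 2,*

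$$\Big|\sum_{t=s}^j\mathbb E\langle X_t,\zeta_t\rangle\Big|\lesssim\tau\Big(\|X_s\|_2+\sum_{t=s+1}^j\|X_t-X_{t-1}\|_2\Big).$$

*Proof.* Let $Y_s=X_s$, and $Y_i=X_i-X_{i-1}$ for $i>s$. The sum equals $\sum_{i=s}^j\sum_{t=i}^j\mathbb E\langle Y_i,\mathbb E_i\zeta_t\rangle$. Apply Cauchy–Schwarz and Lemma 2, and sum the geometric series in $t$. ∎

**Proof of Theorem 1.** The optimality condition for $p(x)$ is

$$\langle\nabla\ell(p(x))-\mathcal G(x),\,y-p(x)\rangle\ge0\qquad(y\in\Theta).$$

Taking $y=x$ gives $\langle\nabla\ell(p(x)),\mathcal G(x)\rangle\ge\|\mathcal G(x)\|^2$. Since $\|\nabla\ell(x)-\nabla\ell(p(x))\|\le\frac12\|\mathcal G(x)\|$, we obtain

$$\|\mathcal G(x)\|\le M,\qquad\langle\nabla\ell(x),\mathcal G(x)\rangle\ge\tfrac12\|\mathcal G(x)\|^2.\tag{5}$$

Adding the optimality conditions at $x$ and $x'$, with $y=p(x')$ and $y=p(x)$ respectively, shows that $p$ is $2$-Lipschitz. Thus $\mathcal G$ is $6L$-Lipschitz.

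Let $\varphi(x)=\ell(p(x))+L\|p(x)-x\|^2$ and $\mathcal G_t=\mathcal G(\theta_t)$. Because $\Pi$ is nonexpansive,

$$\varphi(\theta_{t+1})\le\ell(p(\theta_t))+L\|\theta_{t+1}-p(\theta_t)\|^2\le\varphi(\theta_t)-\eta_t\langle\mathcal G_t,\hat g_t\rangle+L\eta_t^2\|\hat g_t\|^2.$$

Insert $\hat g_t=\nabla\ell(\theta_t)+e_t+\beta_t+\zeta_t$. Use (5) and $|\langle\mathcal G_t,\beta_t\rangle|\le\frac14\|\mathcal G_t\|^2+\|\beta_t\|^2$. Since $\inf\ell\le\varphi\le\ell$, summation gives

$$\frac14\sum_t\eta_t\mathbb E\|\mathcal G_t\|^2\le\ell(\theta_1)-\inf\ell+\sum_t\eta_t\big(C\eta_t+\|\beta_t\|_2^2+M\mathbb E\|e_t\|\big)-\sum_t\mathbb E\langle\eta_t\mathcal G_t,\zeta_t\rangle.$$

For $X_t=\eta_t\mathcal G_t$, we have $\|X_t-X_{t-1}\|_2\lesssim\eta_{t-1}-\eta_t+\eta_{t-1}^2$. By Lemma 3, the last sum has absolute value $\lesssim\tau(\eta_1+\sum_t\eta_t^2)$.

Also $h_t\le KMn\eta_{t^-}$, so Lemma 2 gives
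$$\|\beta_t\|_2^2\lesssim\min\{1,\tau^2(n\eta_{t^-})^{2\alpha}\}+T^{-4}.$$
The term $AT^{-4}$ is absorbed because $A\le\sqrt T(1+\sum_t\eta_t^2)$. This proves the first bound, and the second follows by substitution. ∎

From now on, write $\Delta_t=\mathbb E\ell(\theta_t)-\ell(\theta^*)\ge0$.

**Proof of part 1 of Theorem 2.** Let $\eta=(\tau T)^{-1/2}$, and define

$$\epsilon=\sqrt\tau\,n^\alpha T^{1/2-\alpha}\log T,\qquad r_t=\|w_t-\theta^*\|_2,\qquad\bar r=\max\{1,r_1,\dots,r_{T+1}\}<\infty.$$

The hypothesis on $T$ lets us assume that $\epsilon$ is below any prescribed constant.

The increment $\theta_{t+1}-\theta_t=(w_{t+1}-\theta_t)/(t+1)$ has $L^4$ norm at most $KM\eta$ and $L^2$ norm at most $2\bar r/(t+1)$. The $L^4$ bound gives

$$\tau h_t^\alpha\lesssim\tau(n\eta)^\alpha=\frac{\epsilon}{\log T}\Big(\frac\tau T\Big)^{(1-\alpha)/2},$$

so $\tau h_t^\alpha\le1$ when $\epsilon$ is small.

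The $L^2$ bound gives $\|\theta_j-\theta_{t^-}\|_2\le4\bar rn/t$ for $t^-\le j\le t$ and $t\ge2n$. The same holds for $t<2n$, since the left side is at most $2\bar r$. Thus $b_t'\lesssim\tau\bar r(n/t)^\alpha$. With the second decomposition of Lemma 2, and $\sum_{t\le T}t^{-\alpha}\lesssim T^{1-\alpha}\log T$, we get

$$\eta\sum_{t=1}^T\big(\|\beta_t\|_2+\|e_t\|_2\big)\lesssim1+\epsilon\bar r.\tag{6}$$

Since $w_t=\theta_t+(t-1)(\theta_t-\theta_{t-1})$, convexity gives

$$\mathbb E\langle\nabla\ell(\theta_t),w_t-\theta^*\rangle\ge t\Delta_t-(t-1)\Delta_{t-1}.$$

Now sum the inequality $r_{t+1}^2\le r_t^2-2\eta\mathbb E\langle\hat g_t,w_t-\theta^*\rangle+C\eta^2$ over $t\le j$. Apply (6), and Lemma 3 with $X_t=w_t-\theta^*$. For every $j\le T$,

$$r_{j+1}^2+2\eta j\Delta_j\le r_1^2+C\eta\tau(r_1+\eta T)+C\bar r(1+\epsilon\bar r)\lesssim\bar r+\epsilon\bar r^2.$$

For small $\epsilon$, maximizing over $j$ gives $\bar r\lesssim1$. Taking $j=T$ then gives $\Delta_T\lesssim1/(\eta T)=\sqrt{\tau/T}$. ∎

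**Proof of part 2 of Theorem 2.** Strong convexity and the optimality of $\theta^*$ give $\langle\nabla\ell(\theta),\theta-\theta^*\rangle\ge c\|\theta-\theta^*\|^2$. Hence $\|\theta-\theta^*\|\le M/c$ on $\Theta$. Let $r_t=\|\theta_t-\theta^*\|_2$. Expanding (1) and using Young's inequality,

$$r_{t+1}^2\le(1-c\eta_t)r_t^2+\frac{\eta_t}c\|\beta_t+e_t\|_2^2+C\eta_t^2-2\eta_t\mathbb E\langle\theta_t-\theta^*,\zeta_t\rangle.$$

We have $1-c\eta_t\le1-3/t\le(1-1/t)^3$. Multiplying by $t^3$ and summing gives

$$T^3r_{T+1}^2\lesssim T^2+\sum_tt^2\|\beta_t\|_2^2+\Big|\sum_t\mathbb E\langle t^2(\theta_t-\theta^*),\zeta_t\rangle\Big|.$$

The increments of $t^2(\theta_t-\theta^*)$ have $L^2$ norm $\lesssim t$. By Lemma 3, the last term is $\lesssim\tau T^2$.

For $t\ge2n$, we have $h_t\le KMn\eta_{t^-}\lesssim n/t$. For $t<2n$, we have $h_t\le2M/c\lesssim n/t$. Thus $\|\beta_t\|_2\lesssim\tau(n/t)^\alpha+T^{-2}$, and the middle term is $\lesssim\tau^2n^{2\alpha}T^{3-2\alpha}+1$. Dividing by $T^3$ completes the proof. ∎

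## Appendix B. Proof of Theorem 3

Put $\Lambda=\log T$ and $R=\tau\Lambda^{1/4}/\sqrt T$. Then

$$\eta_*T=1/R,\qquad\eta_*^2T\tau^2\sqrt\Lambda=1,\qquad n\asymp\tau\Lambda.$$

Throughout this appendix, $T$ is sufficiently large and $\tau\le T^{1/10}$.

### B.1. Upper bound

Take $\eta_t=\eta=\eta_*$. Since $h_t\le KMn\eta$, we have $\tau h_t\le1/\Lambda$, so both decompositions in Lemma 2 are available.

Let $x\in\Theta$ be $\mathcal F_s$-measurable and square integrable, and put $r_i=\|\theta_i-x\|_2$. Expand $\|\theta_{i+1}-x\|^2$, use convexity, and apply Lemma 3 with $X_i=\theta_i-x$. For $s\le j\le T+1$ and either decomposition,

$$r_j^2+2\eta\sum_{i=s}^{j-1}\mathbb E[\ell(\theta_i)-\ell(x)]\le r_s^2+C\eta\tau r_s+C\eta^2\tau(j-s)+2\eta\sum_{i=s}^{j-1}r_i\|\beta_i\|_2.\tag{7}$$

*Step 1: average displacement.* Use (7) with the first decomposition, $x=\theta_s$ and $j=s+k$, where $k\le n$ and $s\le T-n$. Here $r_s=0$, $r_i\lesssim\eta n$ and $\|\beta_i\|_2\lesssim1/\Lambda$. Hence

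$$\|\theta_{s+k}-\theta_s\|_2^2\le2\eta\sum_{i=0}^{k-1}(\Delta_s-\Delta_{s+i})+C\eta^2\tau n.$$

For $s\le n$, we have $\Delta_s\le M\|\theta_s-\theta^*\|_2\lesssim1+\eta n\lesssim1$. Since all gaps are nonnegative, telescoping gives, for $i\le n$,

$$\sum_{s=1}^{T-n}(\Delta_s-\Delta_{s+i})\le\sum_{s=1}^i\Delta_s\lesssim n.$$

It follows that $\sum_s\|\theta_{s+k}-\theta_s\|_2^2\lesssim\eta n^2+T\eta^2\tau n\lesssim T\eta^2\tau n$, where we used $R\Lambda\le1$. By Cauchy–Schwarz,

$$\sum_{s=1}^{T-n}\|\theta_{s+k}-\theta_s\|_2\lesssim T\eta\sqrt{\tau n}\qquad(0\le k\le n).\tag{8}$$

*Step 2: total bias.* For $t\le n$, we have $b_t'\le\tau h_t\le1$. For the remaining indices, (8) gives

$$\sum_{t=n+1}^Tb_t'=\sum_{k=0}^n\rho^{n-k}\sum_{s=1}^{T-n}\|\theta_{s+k}-\theta_s\|_2\lesssim T\eta\tau^2\sqrt\Lambda.$$

The second decomposition therefore satisfies

$$\eta\sum_{t=1}^T\|\beta_t\|_2\lesssim\eta n+\eta^2T\tau^2\sqrt\Lambda+\eta/T\lesssim1.$$

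*Step 3: conclusion.* Use (7) with the second decomposition, $s=1$ and $x=\theta^*$. With $\bar r=\max_{j\le T+1}r_j$, we obtain $r_j^2+2\eta\sum_{i<j}\Delta_i\lesssim1+\bar r$ for every $j\le T+1$. Hence $\bar r\lesssim1$. By Jensen's inequality,

$$\mathbb E\ell(\bar\theta_T)-\ell(\theta^*)\le\frac1T\sum_{t=1}^T\Delta_t\lesssim\frac1{\eta T}=R.\qquad∎$$

### B.2. Lower bound

Every regular schedule satisfies

$$\eta_T\le\eta_t\le\eta_T\sqrt{T/t},\qquad T\eta_T\le A\le2T\eta_T,\qquad\sum_{T/2\le t\le T}\eta_t\ge A/4.\tag{9}$$

For $B>0$, let $\psi_B$ be the convex function with $\psi_B(0)=0$ and $\psi_B'(x)=\max\{-1,\min\{1,x/B\}\}$. It equals $x^2/(2B)$ on $[-B,B]$.

Suppose first that $\eta_T<\eta_*$, so that $A\le2/R$. Take the noiseless problem $\ell=\psi_B$ on $\mathbb R$, with $B=4/R$ and $\theta_1=1$. Every iterate is at least $1-A/B\ge1/2$, so the gap is at least $R/32$. For the rest of the proof, assume $\eta_T\ge\eta_*$.

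**Construction.** Set

$$a=\eta_*/\eta_T,\qquad q=\rho^2,\qquad\lambda=T^{-1/5},\qquad N=\lceil\tau\Lambda/20\rceil,\qquad\sigma=\sqrt{\tau N}.$$

Then $a\le1$, $\sigma\ge\tau$ and $\lambda\le1/\tau\le1-q$. Since $\rho^{-1}\le\min\{2,e^{2/\tau}\}$, we have $\rho^{-N}\le2T^{1/10}$, and so

$$\lambda\tau\rho^{-N}\le2.\tag{10}$$

The policy is $\theta=(x,v)\in\mathbb R^2$. The state is $z=(u^1,\dots,u^N,y)\in\mathbb R^N\times[-1,1]$. With a fresh standard normal variable $\chi$, the next state is

$$u_+^1=qu^1+\sqrt{1-q^2}\,\chi,\qquad u_+^{i+1}=u^i\quad(i<N),$$

$$y_+=qy+\lambda\sin(x/\lambda)\sin(S/\sigma),\qquad\text{where }S=u^1+\dots+u^N.$$

Start from $z_0=0$ and $\theta_1=\theta^*=0$, and let

$$\ell(x,v)=a\psi_\Lambda(x)+\psi_A(v),\qquad g(\theta,z)=\nabla\ell(\theta)+(au^1,y).$$

For fixed $\theta$, we obtain an invariant law by taking a stationary Gaussian autoregression for $u^1$ and summing the geometric series for $y$. Under this law, $u^1$ and $\sin(S/\sigma)$ have mean zero, and hence so does $y$. Thus $\mathbb E_{\mu_\theta}g=\nabla\ell(\theta)$.

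**Verification of the assumptions.** Let $V=(1+|u^1|^4)^{1/4}$. The Gaussian fourth-moment formula and the inequality $6u^2\le u^4+9$ give $\mathbb E|u_+^1|^4\le q^2|u^1|^4+12(1-q^2)$. Hence $P_\theta V^4\le\rho V^4+49/\tau$.

Use the metric $d=d_u+|y-\tilde y|$, where

$$d_u=\max\Big\{|u^1-\tilde u^1|,\ \max_{2\le i\le N}\rho^{i-1}\min\{1,|u^i-\tilde u^i|\}\Big\}.$$

We claim that $|\sin(S/\sigma)-\sin(\tilde S/\sigma)|\le2\rho^{-N}d_u$. If $|u^i-\tilde u^i|>1$ for some $i\ge2$, the right side is at least $2$. Otherwise $|S-\tilde S|\le\tau\rho^{-N}d_u$, and the claim follows from $\sigma\ge\tau$.

Couple two chains with the same policy by using the same normal variables. Each step contracts $d_u$ by a factor $\rho$. By (10), the difference in $y$ after $k$ steps is at most

$$q^k|y-\tilde y|+2\lambda\rho^{-N}d_u\sum_{j=0}^{k-1}q^{k-1-j}\rho^j\le\rho^k\big(|y-\tilde y|+8d_u\big).$$

This proves contraction with constant $9$, and uniqueness of the invariant law. Also $W(\delta_z,\mu_\theta)\le|u^1|+4\le5V(z)$, and $g_\theta$ is $1$-Lipschitz. Assumption 1 therefore holds with $K=45$.

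Since $A\ge1/R\ge1$, both $\nabla\ell$ and $g$ are $1$-Lipschitz in $\theta$. The kernel is also $1$-Lipschitz in $\theta$, and $\|g\|\le4V$. So the problem belongs to $\mathcal C_\tau$.

**The first coordinate is nearly Gaussian.** Write $u_t$ for the first coordinate of $z_t$, with $u_t=0$ for $t\le0$. These variables are centered and jointly Gaussian, with

$$\mathbb Eu_iu_j=q^{|i-j|}\big(1-q^{2\min(i,j)}\big)\ge0\qquad(i,j\ge1).$$

The covariance matrix has row sums at most $2\tau$, so its operator norm is at most $2\tau$.

Put $\gamma_t=a\eta_t$, so that $\eta_*\le\gamma_t\le\eta_*\sqrt{T/t}\le1$. Define

$$\tilde x_t=-\sum_{i=1}^{t-1}\kappa_{t,i}u_i,\qquad\kappa_{t,i}=\gamma_i\prod_{j=i+1}^{t-1}(1-\gamma_j/\Lambda)\ge0.$$

The SGD coordinate $x_t$ agrees with $\tilde x_t$ until $\tilde x$ leaves $[-\Lambda,\Lambda]$. We have $\operatorname{Var}\tilde x_t\le2\tau\sum_{i\le T}\gamma_i^2\le2\sqrt\Lambda$. A union bound gives

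$$\mathbb P(x_t\ne\tilde x_t\text{ for some }t\le T)\le2Te^{-\Lambda^{3/2}/4}\le T^{-3}.\tag{11}$$

Now let $T/4\le t\le T$. Splitting $\sum_i\kappa_{t,i}^2$ at $i=T/8$, and using $T\eta_*\ge T^{2/5}\Lambda^{-1/4}$, gives

$$\operatorname{Var}\tilde x_t\le2\tau\big(8\eta_*\Lambda+Te^{-(T/8-1)\eta_*/\Lambda}\big)\le\lambda^2.\tag{12}$$

The sum $S_{t-1}=u_{t-1}+\dots+u_{t-N}$ has variance at most $2\sigma^2$. Its window contains at least $N\tau$ ordered pairs with $|i-j|<\tau$. Each such pair has covariance at least $q^\tau(1-q^{2\tau})\ge1/32$. So $\operatorname{Var}S_{t-1}\ge\sigma^2/32$.

On this window, $\kappa_{t,i}\ge\eta_*(1-\sqrt8N\eta_*/\Lambda)\ge\eta_*/2$. Since all coefficients and covariances are nonnegative,

$$-\operatorname{Cov}(\tilde x_t,S_{t-1})\ge\tfrac12\eta_*\operatorname{Var}S_{t-1}\ge\eta_*\sigma^2/64.\tag{13}$$

**The chain acquires a bias.** For centered jointly Gaussian variables $X$ and $Y$,

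$$\mathbb E[\sin X\sin Y]=e^{-(\operatorname{Var}X+\operatorname{Var}Y)/2}\sinh\big(\operatorname{Cov}(X,Y)\big).$$

Let $\phi_t=-\lambda\,\mathbb E[\sin(\tilde x_t/\lambda)\sin(S_{t-1}/\sigma)]$. Since $\operatorname{Cov}(\tilde x_t,S_{t-1})\le0$, we have $\phi_t\ge0$ for every $t$. For $t\ge T/4$, (12) and (13) give

$$\phi_t\ge e^{-3/2}\eta_*\sigma/64\gtrsim R/\tau.$$

By the recursion for $y_t$ and (11), $-\mathbb Ey_t\ge\sum_{j\le t}q^{t-j}\phi_j-2T^{-3}$. Since $\sum_{0\le k<\tau}q^k\ge\tau/16$, we conclude that

$$-\mathbb Ey_t\ge-2T^{-3}\quad(t\le T),\qquad-\mathbb Ey_t\gtrsim R\quad(T/3\le t\le T).\tag{14}$$

**The bias displaces the second coordinate.** Because $|y_t|\le1$ and $\eta_t\le A$, induction gives $|v_t|\le A$ and $v_{t+1}=(1-\eta_t/A)v_t-\eta_ty_t$. Thus

$$\mathbb Ev_t=\sum_{i<t}\eta_i(-\mathbb Ey_i)\prod_{j=i+1}^{t-1}(1-\eta_j/A).$$

Each product lies in $[0,1]$. It is at least $A^{-1}\sum_{j\le i}\eta_j\ge i/T$, because the steps are nonincreasing. Also $\eta_i\ge A/(2T)$ by (9).

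Hence (14) gives $\mathbb Ev_t\ge-2AT^{-3}$ for all $t\le T$, and $\mathbb Ev_t\gtrsim AR$ for $T/2\le t\le T$. By (9), the weighted average satisfies $\mathbb E\bar v_T\gtrsim AR$. Since $|\bar v_T|\le A$ and $A\ge1/R$,

$$\mathbb E\ell(\bar\theta_T)-\ell(\theta^*)\ge\frac{(\mathbb E\bar v_T)^2}{2A}\gtrsim AR^2\ge R.\qquad∎$$

## Appendix C. Proofs of the Results in Section 3

### C.1. Proof of Proposition 1

Take $\ell=\psi_2$ and $\theta_1=1$. Let $s_1,s_2,\dots$ be independent uniform signs, let $s_{-1}=s_0=1$, and set $z_t=(s_{t-1},s_t)$. Put $\epsilon_0=1$ and $\epsilon_t=\min\{\eta_t,\epsilon_{t-1}/3\}$. Consider the points

$$1-\sum_{i=1}^{t-1}\epsilon_i\varsigma_i,\qquad t\ge1,\quad\varsigma_i\in\{-1,1\}.\tag{15}$$

They lie in $[1/2,3/2]$, and different finite sign strings give different points. Indeed, pad two strings with zeros and let $k$ be the first index at which they differ. That index contributes at least $\epsilon_k$ to the difference. The finitely many later indices contribute strictly less than $\epsilon_k$.

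At a point $\theta$ of the form (15), with the convention $\varsigma_0=1$, we may therefore define

$$g(\theta,(s,s'))=\ell'(\theta)(1-\varsigma_{t-1}s)+\frac{\epsilon_t}{\eta_t}s'.$$

Outside this countable set, put $g=\ell'$. The function $g$ is Borel, is bounded by $3$, and has stationary mean $\ell'$.

If $\theta_t=1-\sum_{i<t}\epsilon_is_i$, then $g(\theta_t,z_t)=\epsilon_ts_t/\eta_t$, so the same formula holds at time $t+1$. By induction, every iterate has the form (15). ∎

### C.2. Proof of Proposition 2

*Part 1.* Let $\epsilon=\frac14\sqrt{\tau/T}$. Consider two chains on $\{-1,1\}$, both started at $1$. With probability $1/\tau$ the state is redrawn, and otherwise it stays. Redraws have mean $\epsilon$ in one chain and $-\epsilon$ in the other. Let $g(\theta,z)=c\theta-z$ with $c\in\{0,1\}$, so that $\ell(\theta)=c\theta^2/2\mp\epsilon\theta$. The assumptions hold with $V=1$ and the discrete metric.

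Even if the redraw times are revealed, the relative entropy between the two laws of the data is at most

$$\frac T\tau\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3T\epsilon^2}\tau=\frac3{16}.$$

By Pinsker's inequality, their total variation distance is below $1/2$. So under one of the two chains, the output fails to have the sign of $\theta^*$ with probability at least $1/4$. On that event, the gap is at least $\epsilon$ when $c=0$, and the squared error is at least $\epsilon^2$ when $c=1$.

*Part 2.* Put $\eta_\circ=(\tau T)^{-1/2}$. If $\eta_T\le\eta_\circ$, take the noiseless problem $\ell=\psi_B$ with $B=4\sqrt{T/\tau}$ and $\theta_1=\sqrt B$. Then $\ell(\theta_1)=1/2$, and $A\le B/2$ by (9). Hence $\theta_t\ge\sqrt B/2$ and $\ell'(\theta_t)^2\ge1/(4B)$ for all $t\le T$.

Otherwise, let $a=\eta_\circ/\eta_T$, $\ell=\psi_{1/a}$, $\theta_1=0$ and $g=\ell'+z$. Use the chain of part 1 with unbiased redraws, for which $\mathbb Ez_iz_j=\rho^{|i-j|}$. Put $\gamma_t=a\eta_t\le1$ and $Y_t=a\theta_t$. By induction, $|Y_t|\le1$, $Y_t=\ell'(\theta_t)$, and

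$$Y_{t+1}=(1-\gamma_t)Y_t-\gamma_tz_t.$$

Thus $-Y_t$ is a nonnegative combination of the $z_i$. Let $J=\lceil\sqrt{\tau T}/4\rceil\ge\tau$. For $t\ge T/2$, the last $J$ indices satisfy $\eta_\circ\le\gamma_i\le2\eta_\circ$, so their coefficients are at least $\eta_\circ/2$. Among these indices there are at least $J\tau$ ordered pairs with $\rho^{|i-j|}\ge1/4$. Hence $\mathbb EY_t^2\gtrsim\eta_\circ^2J\tau\gtrsim\sqrt{\tau/T}$, and (9) finishes the proof.

*Part 3.* Let $\Theta=[-2,2]$ and $\ell(\theta)=\theta^2/2$. The state is $(s,x,x')\in\{-1,1\}\times\Theta^2$. Under $\theta$ it moves to $(s_+,\theta,x)$, where $s_+$ is a fresh uniform sign. Define

$$d=1\{s\ne\tilde s\}+|x-\tilde x|^\alpha+|x'-\tilde x'|^\alpha,\qquad g=\theta+s+\min\{1,|x-x'|\}^\alpha.$$

Under a fixed policy, the chain is stationary after two steps, with $x=x'=\theta$. The assumptions hold with $V=1$, $\tau=2$ and absolute constants.

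For $t\ge\eta_0$, the unprojected update is a convex combination of points in $[-2,2]$, so the projection is inactive. Given $\mathcal F_t$, the estimator equals a known quantity plus a uniform sign. Hence $|\theta_{t+1}-\theta_t|\ge\eta_t$ with conditional probability at least $1/2$. For $t\ge\eta_0+1$, it follows that

$$\mathbb E\theta_{t+1}\le(1-\eta_t)\mathbb E\theta_t-\tfrac12\eta_t^{1+\alpha}.$$

Unroll this recursion. The initial condition contributes $O(T^{-\eta_0})$, and all other terms are negative. For $T/2\le t\le T$, the product $\prod_{j=t+1}^T(1-\eta_j)$ is bounded below by a positive constant when $T$ is large. Thus $-\mathbb E\theta_{T+1}\gtrsim T^{-\alpha}$, and Jensen's inequality gives $\mathbb E\theta_{T+1}^2\gtrsim T^{-2\alpha}$. ∎
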